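# Consistency of Bayesian Moment Matching for Mixture Weights on Individual Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian Moment Matching (BMM) for the class probabilities of a naïve Bayes model when the data need not be independent, or even random. The alphabet is finite. The class-conditional distributions are known, positive, linearly independent, and different from one another at every symbol. Duan et al. (2020) proved almost sure consistency for two classes and i.i.d. binary data. For two classes, we show that on *every* sequence the BMM mean converges to a given $\theta\in(0,1)$ if and only if the exact posterior mean does. For binary data we add a deterministic finite-sample error bound. With more classes, and the usual update that matches the mean and the total variance, the equivalence can fail. For subpolynomial nondecreasing $D$, counts that stay within $O(D(n))$ of their nominal values guarantee convergence to any non-vertex target if $\sum_n 1/(nD(n))=\infty$. For every number of classes from five on, there is a model in which this condition is also necessary.

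## 1. Introduction

BMM processes a data stream in constant memory. After each observation it applies Bayes' rule and replaces the result by a member of the prior's family with the same low-order moments. Duan et al. (2020) used this scheme to initialize SAT solvers, and they supported it with a consistency theorem. With a binary hidden variable and i.i.d. binary observations, the BMM mean converges almost surely to the true class probability.

Independence is a real restriction. Streams are often serially dependent, and BMM is commonly run for several epochs over a fixed data set. Exact Bayesian inference is unaffected, since it sees the data only through their counts. BMM depends on the order of the data as well.

**The Individual Sequence Problem.** We ask on which sequences BMM finds the answer that exact inference finds. The difficulty is that BMM chooses its own step sizes. The order of the observations affects these step sizes, and it can keep them far above $1/n$.

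**A Monotone Quantity.** The precision of the BMM posterior can go down as well as up. Our analysis uses a different function of the posterior, which increases at every step. Its logarithm measures the distance that the mean has travelled, and its reciprocal bounds the sum of all future squared step sizes.

### 1.1. Contributions

All results are under Assumption A of Section 2 and hold for every Dirichlet prior.

1. **Equivalence with Exact Inference for Two Classes.** For $\theta\in(0,1)$, BMM and the exact posterior mean converge to $\theta$ on the same sequences. For such $\theta$, this identifies the exceptional null set in the theorem of Duan et al. and extends the theorem to all stationary ergodic sources. (Section 3)

2. **A Finite-Sample Bound for Every Sequence.** For two classes, binary data and $\theta\in(0,1)$, we bound the distance from BMM to the maximum likelihood estimate. The bound is quadratic in the errors of that estimate, apart from a burn-in term and a term of order $(\log n)/n$. (Section 3)

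3. **Consistency for Several Classes.** BMM converges to any non-vertex target if the counts deviate from their nominal values by a martingale with bounded increments plus $O(D(n))$. Here $D$ is nondecreasing and subpolynomial, with $\sum_n1/(nD(n))=\infty$. (Section 4)

4. **Sharpness.** For every $K\ge5$ there is a $K$-class model in which, whenever this series converges, a deviation of $O(D(n))$ can drive BMM to a wrong vertex. For $K=3,4$ the same holds with deviation $O((\log n)^\nu)$, for any $\nu>2$. (Section 4)

## 2. Bayesian Moment Matching

**Problem Setup.** A hidden class takes values in $\{1,\dots,K\}$, where $K\ge2$. Given class $k$, the observation has a known distribution $f_k$ on a finite alphabet $\mathcal X$. For $\mu$ in the probability simplex, put $p_\mu=\sum_k\mu(k)f_k$. We assume the following throughout.

**Assumption A.** *The vectors $f_1,\dots,f_K$ are linearly independent. For each $x\in\mathcal X$, the numbers $f_1(x),\dots,f_K(x)$ are positive and distinct.*

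The model of Duan et al. has $K=2$, $\mathcal X=\{0,1\}$ and $f_k(0)=c_k$. There the assumption says that $c_1,c_2\in(0,1)$ and $c_1\neq c_2$.

BMM maintains a Dirichlet distribution for the unknown vector $\Theta$, with mean $\mu$ and precision $\tau$. After observing $x$, the exact update is the mixture
$$\sum_kw(k)\,\mathrm{Dir}(\tau\mu+e_k),\qquad w(k)=\frac{\mu(k)f_k(x)}{p_\mu(x)}.$$
BMM replaces it by the Dirichlet distribution with the same $\mathbb E\Theta$ and $\mathbb E\|\Theta\|^2$ (Cowell et al., 1996; Minka & Lafferty, 2002). For $K=2$ this is the Beta update of Duan et al. The new mean is
$$\mu'=\mu+\gamma(w-\mu),\qquad \gamma=\frac1{\tau+1}.\tag{1}$$

**Step Size Analysis.** A subscript $n$ denotes a value after $x_1,\dots,x_n$ have been processed. Define
$$S=1-\|\mu\|^2,\qquad Q=\frac{\tau^2S}{\tau+1}=\frac{(1-\gamma)^2S}{\gamma}.\tag{2}$$
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the model, the prior and the target $\theta$. The same holds for the constants in $O(\cdot)$ and $\asymp$.

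**Lemma 1.** *On every sequence:*

*(a) $1-\gamma_n\ge c$, $\;\gamma_n\asymp S_n/Q_n$, $\;S_{n+1}\asymp S_n$, and $|\gamma_{n+1}-\gamma_n|\le C\gamma_n^2$.*

*(b) $Q_{n+1}-Q_n\asymp S_n^2$, and $\log(Q_{n+1}/Q_n)\asymp\gamma_nS_n\asymp\|\mu_{n+1}-\mu_n\|$.*

*(c) $\sum_{t\ge n}\gamma_t^2\le C/Q_n$, and $\log n-C\le\sum_{t<n}\gamma_t\le C\sqrt n$.*

All proofs are in the supplemental material after the references.

## 3. BMM for Two Classes

For $K=2$ we identify $\mu$ with its first coordinate. The score is $g(u,x)=(f_1(x)-f_2(x))/p_u(x)$.

**Theorem 1.** *Let $K=2$ and $\theta\in(0,1)$. For every sequence $x_1,x_2,\dots$, the following are equivalent:*

*(i) $\mu_n\to\theta$;*

*(ii) the exact posterior mean converges to $\theta$;*

*(iii) $G_n:=\sum_{t\le n}g(\theta,x_t)=o(n)$.*

For binary data, (iii) says that the frequency of the symbol $0$ tends to $\theta c_1+(1-\theta)c_2$. By the ergodic theorem, (iii) holds almost surely for every stationary ergodic source with marginal $p_\theta$.

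The main step of the proof is to show that $Q_n$ grows linearly. Under (iii), no single visit to a neighbourhood of $0$ or $1$ can last long, and each departure multiplies $Q$ by a fixed factor.

For binary data the convergence can be quantified. Put
$$X_t=\frac{\mathbf 1\{x_t=0\}-c_2}{c_1-c_2},\qquad\hat\theta_n=\frac1n\sum_{t\le n}X_t.$$
Whenever $\hat\theta_n$ lies in $[0,1]$, it is the maximum likelihood estimate.

**Theorem 2.** *Let $K=2$, $\mathcal X=\{0,1\}$ and $\theta\in(0,1)$. There are $\varepsilon,C>0$ such that, for every sequence and every $n\ge1$,*
$$|\mu_n-\hat\theta_n|\le C(\hat\theta_n-\theta)^2+\frac Cn\Big(T_n^2+\log n+\sum_{t\le n}(\hat\theta_t-\theta)^2\Big).$$
*Here $T_n$ is the last $t\le n$ with $|\hat\theta_t-\theta|>\varepsilon$, and $T_n=1$ if there is none.*

For example, if $\hat\theta_n-\theta=O(n^{-a})$ with $0<a<1/2$, then $\mu_n-\hat\theta_n=O(n^{-2a})$. If the first rate holds almost surely, any limit law for $n^b(\hat\theta_n-\theta)$ with $b<2a$ passes to BMM, whatever the dependence in the data. For i.i.d. data from $p_\theta$, the inequalities of Hoeffding and Minkowski give $\|\mu_n-\hat\theta_n\|_{L^p}\le C_p\log(n+1)/n$ for $1\le p<\infty$.

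## 4. BMM for Several Classes

Let $N_n\in\mathbb R^{\mathcal X}$ be the vector of symbol counts after $n$ observations.

**Theorem 3.** *Let $\pi$ be a positive distribution on $\mathcal X$, and let $\theta$ be the unique maximizer of $L(\mu)=\sum_x\pi(x)\log p_\mu(x)$ over the simplex. Let $D\ge1$ be nondecreasing, with $D(n)=n^{o(1)}$ and*
$$\sum_n\frac1{nD(n)}=\infty.\tag{3}$$
*Suppose that $N_n-n\pi=M_n+R_n$, where $\|R_n\|=O(D(n))$ almost surely and $M$ is a martingale with bounded increments, for a filtration to which the data are adapted. If $\theta$ is not a vertex of the simplex, or if $D$ is bounded, then $\mu_n\to\theta$ almost surely.*

Taking $M=0$ gives a statement about individual sequences. The model may be misspecified; when $\pi=p_\theta$, the maximizer is $\theta$.

The case of bounded $D$ includes the outputs of irreducible finite hidden Markov chains with stationary marginal $\pi$, by Poisson's equation. It also includes repeated epochs over a data set that contains every symbol, in any order within each epoch. BMM then converges to the maximum likelihood estimate for that data set.

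The next theorem shows that (3) cannot be weakened in general.

**Theorem 4.** *For every $K\ge3$ there are a model satisfying Assumption A and an interior point $\theta$ such that the following hold for every prior.*

*(a) For every $\nu>2$, there is a sequence with $\|N_n-np_\theta\|=O((\log n)^\nu)$ on which $\mu_n$ converges to a vertex.*

*(b) If $K\ge5$, then for every nondecreasing $D\ge1$ with $\sum_n1/(nD(n))<\infty$, there is a sequence with $\|N_n-np_\theta\|=O(D(n))$ on which $\mu_n$ converges to a vertex.*

Thus, for $K\ge5$ and interior $\theta$, a deviation of order $\log n\log\log n$ is always harmless, while one of order $\log n(\log\log n)^{1+\epsilon}$ need not be. The counts in Theorem 4 are much more regular than those of a random sample. The normalized log-likelihood converges uniformly to $L$, so the exact posterior concentrates at $\theta$.

The construction uses a vertex that is a saddle point of the averaged dynamics. Well-balanced data carry BMM past the saddle very slowly. Just before BMM escapes, a short block of symbols returns it to the incoming direction.

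## 5. Related Work

The closest result is the theorem of Duan et al. (2020), proved with the stochastic approximation framework of Chen & Ryzhov (2020). In the mixture literature, the same recursion is called the probabilistic editor (Titterington et al., 1985). Hjort & Titterington (2026) argue, without claiming full rigour, that it has the correct asymptotic variance for two classes and i.i.d. data. They also note that a Dirichlet distribution cannot match all second moments when $K>2$. Theorem 4 concerns a different failure, that of the mean. Recent guarantees for other online approximate posteriors assume stochastic data (Lee et al., 2026; Ohn, 2026).

Smith & Makov (1978) proved i.i.d. consistency for recursion (1) with predetermined step sizes. Our proof of Theorem 3 uses the Kullback–Leibler Lyapunov function from that line of work (Martin & Ghosh, 2008). It also uses the standard treatment of dependent noise through summation by parts (Benveniste et al., 1990).

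Kulkarni & Horn (1996) and Wang et al. (1996) characterize convergence of stochastic approximation on individual noise sequences. Theorem 1 is in their spirit. Their conditions are stated relative to the step sizes, whose behaviour is the main unknown for BMM. The use of closed loops to steer an auxiliary variable, in the proof of Theorem 4, is borrowed from nonholonomic control (Murray & Sastry, 1993).

## 6. Conclusion

Under Assumption A, two-class BMM reaches an interior limit exactly when exact inference does. With three or more classes, the order of the data can defeat BMM. From five classes on, the series in (3) decides how much irregularity in the counts is tolerated in the worst model. For $K=3,4$, our bounds leave a gap between $\log n$ and $(\log n)^{2+\epsilon}$. We have not treated zero conditional probabilities or the coupled updates used for SAT.

## References

Benveniste, A., Métivier, M., and Priouret, P. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

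Chen, Y. and Ryzhov, I. O. Consistency analysis of sequential learning under approximate Bayesian inference. *Operations Research*, 68(1):295–307, 2020.

Cowell, R. G., Dawid, A. P., and Sebastiani, P. A comparison of sequential learning methods for incomplete data. In *Bayesian Statistics 5*, 1996.

Duan, H., Nejati, S., Trimponias, G., Poupart, P., and Ganesh, V. Online Bayesian moment matching based SAT solver heuristics. In *ICML*, PMLR 119:2710–2719, 2020.

Hjort, N. L. and Titterington, D. M. On Expectation Propagation and the Probabilistic Editor in some simple mixture problems. arXiv:2602.19709, 2026 (written in 2010).

Kulkarni, S. R. and Horn, C. S. An alternative proof for convergence of stochastic approximation algorithms. *IEEE Transactions on Automatic Control*, 41(3), 1996.

Lee, J., Choi, J., Kim, D., and Chae, M. Bayesian online learning in the one-pass regime: Frequentist validity and uncertainty quantification. arXiv:2604.27442, 2026.

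Martin, R. and Ghosh, J. K. Stochastic approximation and Newton's estimate of a mixing distribution. *Statistical Science*, 23(3), 2008.

Minka, T. and Lafferty, J. Expectation-propagation for the generative aspect model. In *UAI*, 2002.

Murray, R. M. and Sastry, S. S. Nonholonomic motion planning: Steering using sinusoids. *IEEE Transactions on Automatic Control*, 38(5), 1993.

Ohn, I. Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706, 2026.

Smith, A. F. M. and Makov, U. E. A quasi-Bayes sequential procedure for mixtures. *Journal of the Royal Statistical Society B*, 40(1), 1978.

Titterington, D. M., Smith, A. F. M., and Makov, U. E. *Statistical Analysis of Finite Mixture Distributions*. Wiley, 1985.

Wang, I.-J., Chong, E. K. P., and Kulkarni, S. R. Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. *Advances in Applied Probability*, 28(3):784–801, 1996.

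# Supplemental Material

## A. Proof of Lemma 1

Primes denote values after one update. Put $d=w-\mu$, $V=\mathbb E\|\Theta-\mu\|^2$ and $H=\mathbb E(1-\|\Theta\|^2)$, so that $V+H=S$. For a Dirichlet distribution, $V=\gamma S$, $H=\tau V$ and $Q=H^2/V$. Moment matching preserves both $V$ and $H$.

The component $\mathrm{Dir}(\tau\mu+e_k)$ has $H$-value
$$\frac{\tau^2S+2\tau(1-\mu(k))}{(\tau+1)(\tau+2)}.$$
Average this with weights $w(k)$, and use $S'=S-2\gamma\langle\mu,d\rangle-\gamma^2\|d\|^2$. The result is
$$H'=H(1+a),\quad V'=V(1+2a-b),\qquad a=-\frac{2\langle\mu,d\rangle}{(\tau+2)S},\quad b=\frac{\gamma\|d\|^2}S.$$
Therefore
$$\frac{Q'}Q=1+\frac{a^2+b}{1+2a-b}\ge1.\tag{4}$$
In particular $\tau\ge Q\ge Q_0$. This gives $1-\gamma\ge c$, and then (2) gives $\gamma\asymp S/Q$ and $\gamma\le CS$.

The variance of a mixture is at least the average variance of its components. Hence $V'\ge H'/(\tau+1)$, that is, $\tau'\le\tau+1$. Concavity gives $S'\ge(1-\gamma)S$. It follows that $1+2a-b=\gamma'S'/(\gamma S)\ge c$.

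Next, $p_\mu(x)\|d\|_1=\sum_k\mu(k)|f_k(x)-p_\mu(x)|$. This lies between one half of and the whole of
$$\sum_{j,k}\mu(j)\mu(k)|f_j(x)-f_k(x)|\asymp\sum_{j\ne k}\mu(j)\mu(k)=S.$$
So $\|d\|\asymp S$, $a=O(\gamma)$ and $b\asymp\gamma S$. Both $S'/S$ and $V'/V$ are $1+O(\gamma)$ and bounded below, hence $\gamma'/\gamma=1+O(\gamma)$. This proves (a).

Since $a^2=O(\gamma S)$, (4) gives $Q'/Q-1\asymp\gamma S$, and (b) follows. Finally, $\gamma^2\asymp S^2/Q^2\asymp1/Q-1/Q'$, which telescopes. The remaining bounds in (c) follow from $\tau_t\le\tau_0+t$ and the Cauchy–Schwarz inequality. ∎

## B. Proof of Theorem 1

Put $s(u)=u(1-u)$, $q=Q/2$ and $y(u)=\int_\theta^us(v)^{-2}dv$. Write $s_t=s(\mu_t)$ and $y_t=y(\mu_t)$. We have $c\le|g|\le C$, $\partial_ug=-g^2$, $|y|\le C/s$ and $q_t\le C(t+1)$.

In one step, with $s$ and $g$ evaluated at $\mu$, we have $\mu'-\mu=\gamma sg$ and $b=\gamma sg^2$. Thus (2) and (4) give
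$$q(\mu'-\mu)=s^2g+O(\gamma),\qquad q'-q=s^2g^2+O(\gamma).\tag{5}$$
For $u$ between $\mu$ and $\mu'$, the ratio $s(u)/s(\mu)$ is $1+O(\gamma)$ and at least $1-\gamma$. So $y(\mu')-y(\mu)=(1+O(\gamma))\gamma g/s$. Multiplying by $q=(1-\gamma)^2s/\gamma$ gives
$$q_{t-1}(y_t-y_{t-1})=\xi_t-\kappa_t,\qquad \xi_t=g(\theta,x_t)+O(\gamma_{t-1}),\quad\kappa_t=\int_\theta^{\mu_{t-1}}g(u,x_t)^2du.\tag{6}$$
For $\Psi_t=q_ty_t$ we obtain
$$\Psi_t-\Psi_{t-1}=\xi_t-\kappa_t+y_t(q_t-q_{t-1}).\tag{7}$$
Let $E_n=\sqrt n+\max_{t\le n}|G_t|$. By Lemma 1(c), the sum of $\xi_t$ over any subinterval of $[1,n]$ is $O(E_n)$.

**Lemma 2.** *There is $c_*>0$ with the following property. For every $\delta>0$ there are $\varepsilon>0$ and $A\ge2$ such that, if $T\geq1$ and $|G_t|\le\varepsilon t$ for $T<t\le n$, then*
$$q_t\ge c_*t\quad\text{and}\quad|\mu_t-\theta|\le\delta\qquad\text{for }AT^2\le t\le n.$$

*Proof.* **Step 1: Time Near the Boundary.** We first show that, on every sequence and for all $m<n$,
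$$|\Psi_n|\le C(q_n+E_n),\qquad n-m\le C(q_n+E_n)\Big(1+\log\frac{q_n}{q_m}\Big).\tag{8}$$
By Lemma 1, the last term of (7) is $O(s_{t-1})$. We can therefore fix a small $\eta<\min(\theta,1-\theta)$ such that
$$\Psi_t-\Psi_{t-1}\le\xi_t-c\ \text{ if }\mu_{t-1}>1-\eta,\qquad \Psi_t-\Psi_{t-1}\ge\xi_t+c\ \text{ if }\mu_{t-1}<\eta.$$
A *visit* is a maximal interval of times in $[0,n]$ throughout which $\mu_t>1-\eta$, or throughout which $\mu_t<\eta$.

Consider a visit $[i,j]$ of the first kind; the second kind is symmetric. Either $i=0$, or $1-\mu_i\ge(1-\gamma_{i-1})(1-\mu_{i-1})\ge c\eta$. In both cases $y_i\le C$. Hence, for $i\le t\le j$,
$$0\le\Psi_t\le Cq_n+CE_n-c(t-i).$$
So each visit contains at most $C(q_n+E_n)$ times. The first bound in (8) also follows, since $|y_t|\le C$ outside visits.

Call $t\in[m,n)$ *deep* if $\min(\mu_t,1-\mu_t)<\eta/2$. At any other time $q$ grows by at least $c$, so there are at most $Cq_n$ other times. Between a deep time and the first time after its visit, $\mu$ travels at least $\eta/2$. By Lemma 1(b), $\log q$ grows by at least $c$ over that period. Thus at most $1+C\log(q_n/q_m)$ visits contain a deep time. This proves (8).

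**Step 2: Linear Growth of $q$.** Below, $A_1,A_2\ge2$ are integers that may depend on $\varepsilon$ and $\delta$. The hypothesis gives
$$E_t\le CT+\varepsilon t+\sqrt t\le2\varepsilon t\qquad\text{for }T_1:=A_1T\le t\le n,$$
where we may assume that $T$ is an integer. With $C$ from (8), choose $c_*$ so that $2Cc_*(1+\log4)<1/3$. Require $\varepsilon\le c_*/2$.

Apply (8) to the times $m=\lceil t/2\rceil$ and $t$, noting that $t-m\ge t/3$. It shows that $q_t<c_*t$ forces $q_t\ge4q_m$. Thus
$$q_t/t\ge\min(c_*,\,2q_m/m).$$
Iterate until the index falls below $T_1$, which takes at least $\log_2(t/T_1)$ steps. We get $q_t/t\ge\min(c_*,q_0t/T_1^2)$. Hence $q_t\ge c_*t$ for $T_2:=A_2T^2\le t\le n$. By (8), also $|y_t|\le C$ in this range.

**Step 3: Convergence.** Let $T_2\le i<j\le n$. The weights $1/q_t$ decrease. So if $j\le2i$, Abel's inequality gives
$$\Big|\sum_{i<t\le j}\xi_t/q_{t-1}\Big|\le CE_j/q_i\le C\varepsilon.$$
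For general $j$, splitting into dyadic blocks gives the bound $C\varepsilon(1+\log(j/i))$.

Suppose that $y_t>\delta/2$ for $i\le t<j$. Then (6) and $q_t\le Ct$ yield
$$y_j\le y_i+C\varepsilon-(c_\delta-C\varepsilon)\log(j/i),$$
where $c_\delta>0$ does not depend on $\varepsilon$. Choose $\varepsilon$ so that $C\varepsilon\le\min(\delta/4,c_\delta/2)$. Enlarge $A_2$ so that each step after $T_2$ changes $y$ by at most $\delta/4$.

Since $y_{T_2}\le C$, the sequence $y_t$ cannot stay above $\delta/2$ from $T_2$ until a sufficiently large constant multiple of $T_2$. Every later run above $\delta/2$ starts at or below $3\delta/4$, and so stays at or below $\delta$. The lower bound is symmetric, and $|\mu_t-\theta|\le|y_t|$. ∎

**(iii) implies (i).** This is immediate from Lemma 2.

**(i) implies (iii).** Under (i), $y_t\to0$ and $\kappa_t\to0$. The increments of $q$ are bounded, so $\Psi_n=o(n)$. Summing (7) gives $G_n=o(n)$.

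**(ii) is equivalent to (iii).** On $[0,1]$, the normalized log-likelihood is $C$-Lipschitz and has second derivative in $[-C,-c]$. Its maximizer therefore tends to $\theta$ if and only if $G_n/n\to0$.

Outside a $\delta$-neighbourhood of the maximizer, the likelihood is at most $e^{-cn\delta^2}$ times its maximum. Inside a $\delta'$-neighbourhood, it is at least $e^{-Cn\delta'}$ times its maximum. For fixed $\delta'$, the prior mass of the latter neighbourhood is bounded below. Taking $C\delta'<c\delta^2$ shows that the posterior mean and the maximizer differ by $o(1)$. ∎

## C. Proof of Theorem 2

Put $J(u)=-g(u,0)g(u,1)>0$ and $k(u)=g(u,0)+g(u,1)$. Direct calculation gives
$$g(u,x_t)=J(u)(X_t-u),\qquad g^2=J+kg.\tag{9}$$
Write $e_t=\mu_t-\theta$ and $\hat e_t=\hat\theta_t-\theta$, so that $G_t=J(\theta)t\hat e_t$.

Let $\delta\le\min(\theta,1-\theta)/2$; its value is fixed below. By Lemma 2, for a suitable $\varepsilon\le\delta$ and $n_0=\lceil AT_n^2\rceil$, we have $q_t\asymp t$, $\gamma_t=O(1/t)$ and $|e_t|\le\delta$ on $[n_0,n]$. If $n<n_0$, the theorem holds because $|\mu_n-\hat\theta_n|\le C$. So assume $n\ge n_0$. The constants that follow do not depend on $\delta$.

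Define
$$\phi(u)=\frac{\exp(-\int_\theta^uk)}{s(\theta)^2J(\theta)},\qquad h=\phi s^2J,\qquad z(u)=\int_\theta^u\frac{dv}{h(v)}.$$
Then $h(\theta)=1$. Put $r_t=q_t\phi(\mu_t)$ and $z_t=z(\mu_t)=e_t+O(e_t^2)$.

In the next formulas, functions are evaluated at $\mu_{t-1}$ and $n_0<t\le n$. Equations (5) and (9) give
$$q_t-q_{t-1}=s^2J+k\,q_{t-1}(\mu_t-\mu_{t-1})+O(1/t).$$
Since $\phi'=-k\phi$, Taylor expansion yields
$$r_t-r_{t-1}=h+O(1/t),\qquad r_{t-1}(z_t-z_{t-1})=X_t-\mu_{t-1}+O(1/t).$$
Also $z_th=e_{t-1}+O(e_{t-1}^2+1/t)$. The terms linear in $e_{t-1}$ cancel in the product:
$$r_tz_t-r_{t-1}z_{t-1}=X_t-\theta+O(e_{t-1}^2+1/t).$$
Summing from $n_0$, we find
$$r_tz_t=t\hat e_t+O\Big(n_0+\log t+\sum_{i=n_0}^te_i^2\Big),\qquad r_t=t+O\Big(n_0+\log t+\sum_{i=n_0}^t|e_i|\Big).$$
Now use $te_t=r_tz_t+(t-r_t)z_t+t(e_t-z_t)$ and $2|e_te_i|\le e_t^2+e_i^2$. This gives
$$|e_t-\hat e_t|\le Ce_t^2+\frac Ct\Big(n_0+\log t+\sum_{i=n_0}^te_i^2\Big).\tag{10}$$

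Bound each $e_i^2$ by $\delta|e_i|$ and take $\ell^2$ norms over $t\in[n_0,n]$. By Hardy's inequality, the running-average operator has norm at most $2$ on $\ell^2$. Therefore
$$\|e\|\le\|\hat e\|+3C\delta\|e\|+C'\sqrt{n_0}.$$
For small $\delta$, this gives $\|e\|^2\le C(\|\hat e\|^2+n_0)$. Insert this bound in (10) at $t=n$, together with $e_n^2\le\hat e_n^2+2\delta|e_n-\hat e_n|$. For small $\delta$ the last term is absorbed on the left. With $\delta$ now fixed, $n_0=O(T_n^2)$, and the theorem follows. ∎

## D. Proof of Theorem 3

Assumption A makes $L$ strictly concave. We may take $M_0=R_0=0$. Define
$$W_t=\sum_k\theta(k)\log\frac{\theta(k)}{\mu_t(k)}\ge0,\qquad\psi_\mu=\frac{p_\theta}{p_\mu}-1\in\mathbb R^{\mathcal X},\qquad h(\mu)=\langle\pi,\psi_\mu\rangle.$$
The function $h$ is continuous, and $h(\mu)\ge L(\theta)-L(\mu)>0$ for $\mu\ne\theta$.

Put $\Phi_t=\gamma_t\psi_{\mu_t}$. Each ratio $\mu'(k)/\mu(k)=1+\gamma(f_k/p_\mu-1)$ is at least $1-\gamma\ge c$. Lemma 1 therefore gives
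$$W_t-W_{t-1}=-\Phi_{t-1}(x_t)+O(\gamma_{t-1}^2),\qquad\|\Phi_t-\Phi_{t-1}\|\le C\gamma_{t-1}^2.$$
Since $\sum\gamma_t^2\le C$ on every sequence, the martingale $\sum_t\langle\Phi_{t-1},M_t-M_{t-1}\rangle$ is bounded in $L^2$ and converges almost surely. Fix a sample path on which it converges and $\|R_n\|=O(D(n))$. Constants may now depend on this path.

Put $Y_n=\sum_{t<n}\gamma_th(\mu_t)$ and $U_n=\sum_{t=1}^nD(t)\gamma_{t-1}^2$. Summation by parts gives
$$W_n+Y_n=\omega_n-\langle\Phi_n,R_n\rangle+\sum_{t=1}^n\langle\Phi_t-\Phi_{t-1},R_t\rangle,\tag{11}$$
where $\omega_n$ converges. The absolute values of the terms in the last sum add up to $O(U_n)$.

Some $t\in[n,2n]$ has $\gamma_t\le C/\sqrt n$, and $\gamma_n\le\gamma_t+C\sum_{n\le i<t}\gamma_i^2$. Hence
$$|\langle\Phi_n,R_n\rangle|\le CD(n)/\sqrt n+C(U_{2n}-U_n).\tag{12}$$
In particular, $Y_n\le C(1+U_{2n})$.

**Boundedness of $U_n$.** This is clear if $D$ is bounded. Otherwise $\theta$ is not a vertex, so $h+S\ge c$ on the simplex. By Lemma 1,
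$$\log Q_n\ge c\sum_{t<n}\gamma_tS_t-C\ge c'\log n-C(1+U_{2n}).$$
Since $D(n)=n^{o(1)}$, there are $c_0,C_0>0$ such that, for all large $n$,
$$U_{4n}-U_{2n}\le CD(4n)/Q_n\le n^{-c_0}e^{C_0U_{2n}}.\tag{13}$$

We also have $\liminf U_n/\log n=0$. If not, $U_t\ge c\log t-C$ for all $t$. Summation by parts with the nonincreasing weights $1/D(t)$ would then give
$$\sum_{t=1}^n\gamma_{t-1}^2=\sum_{t=1}^n\frac{U_t-U_{t-1}}{D(t)}\ge c\sum_{t=2}^n\frac1{tD(t)}-C.$$
This contradicts (3) and Lemma 1(c).

Set $\eta=c_0/(2C_0)$ and choose a large $n$ with $U_{2n}\le\eta\log n$. By (13), $U_{4n}-U_{2n}\le n^{-c_0/2}\le\eta\log2$. So the same inequality holds with $2n$ in place of $n$. By induction it holds along $n,2n,4n,\dots$, and the increments $(2^jn)^{-c_0/2}$ are summable. Thus $U_n$ is bounded.

**Convergence.** By (11) and (12), $W_n+Y_n$ converges. Since $W_n\ge0$ and $Y_n$ is nondecreasing, both converge. As $\sum\gamma_t=\infty$, we have $h(\mu_t)\to0$ along a subsequence. Along it, $\mu_t\to\theta$ and $W_t\to0$. Hence $W_n\to0$, and Pinsker's inequality gives $\mu_n\to\theta$. ∎

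## E. Proof of Theorem 4

**The Model.** Let $m=K-1$. Choose $\sigma\in\{-1,1\}^m$ containing both signs, each at least twice if $K\ge5$. Choose $\vartheta\in(0,\infty)^m$ with $\langle\sigma,\vartheta\rangle>0$. The matrix
$$\Gamma=I-\frac{\vartheta\vartheta^\top}{\|\vartheta\|^2}+\frac{\sigma\sigma^\top}{\langle\sigma,\vartheta\rangle}$$
is positive definite and satisfies $\Gamma\vartheta=\sigma$.

Let $f_K$ be uniform on $K$ symbols. Choose a basis $u_1,\dots,u_m$ of the mean-zero functions in $L^2(f_K)$ with Gram matrix $\epsilon\Gamma$. Some vector has a negative inner product with every $u_k$. We can therefore rotate the basis so that one symbol $x^*$ has $u_k(x^*)<0$ for all $k$. A further small generic rotation makes $0,u_1(x),\dots,u_m(x)$ distinct for every $x$. For small $\epsilon$, the distributions $f_k=f_K(1+u_k)$, together with $f_K$, satisfy Assumption A.

Write $u=(u_1,\dots,u_m)$. The points $u(x)$ are the vertices of a simplex in $\mathbb R^m$ with barycentre $0$. This simplex contains a ball of some radius $2\rho>0$ about $0$.

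Define the interior point $\theta$ by $\theta(k)=\beta\vartheta(k)/\epsilon$ for $k\le m$. The small constant $\beta\le\rho/\sqrt m$ is fixed in Lemma 4, independently of the prior. The mean of $u$ under $p_\theta$ is $\beta\sigma$. Since $1,u_1,\dots,u_m$ form a basis,
$$\|N_n-np_\theta\|\asymp\|R_n\|,\qquad R_n:=\sum_{t\le n}(u(x_t)-\beta\sigma).$$

For $\|v\|\le2\rho$, a *$v$-stream* is a sequence with $\sum_{i\le t}u(x_i)=tv+O(1)$, uniformly in $t$ and $v$. To build one, write $v=\sum_xp(x)u(x)$ for a distribution $p$. At step $t$, emit a symbol whose count is furthest below its quota $tp(x)$. No count exceeds its quota by more than $1$, so none lags by more than $K$.

**Approaching the Vertex.** Suppose that $x^*$ is repeated forever. Then $\mu(K)$ increases at each step by at least $c\gamma\mu(K)(1-\mu(K))\ge c'\gamma S$. So $\sum\gamma_tS_t<\infty$. By Lemma 1(b), $Q_t$ is bounded and $S_t\to0$, and hence $\mu_t(K)\to1$. Let $Q^*=1+\sup_tQ_t$ for this sequence.

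Use the coordinates
$$\ell(k)=\log\frac{2\mu(k)}Q\quad(k\le m),\qquad F(\ell)=\sum_{k\le m}e^{\ell(k)},\qquad\zeta=F(\ell)=\frac{2(1-\mu(K))}Q.$$
Call $1/F(\ell)$ the *depth*.

As long as $Q\le Q^*$, we have $S=Q\zeta+O(\zeta^2)$, and (2) gives $\gamma=\zeta+O(\zeta^2)$. Also $f_k/p_\mu=1+u_k+O(\zeta)$. By (1) and Lemma 1(b), any symbol $x$ therefore produces
$$\ell'=\ell+\zeta u(x)+O(\zeta^2),\qquad\zeta'-\zeta=O(\zeta^2),\qquad Q'-Q=O(\zeta^2).\tag{14}$$
We use these estimates up to the first time at which $Q>Q^*$. The construction will show that this time never comes.

**Lemma 3.** *Starting at $\ell_0$, feed a $v$-stream until $r_t=\sum_{i<t}\zeta_i$ first reaches $r^*$. Suppose that*
$$\omega=\max_{0\le r\le r^*}F(\ell_0+rv)+\int_0^{r^*}F(\ell_0+rv)\,dr$$
*is sufficiently small. Then $\sum\zeta_t^2=O(\omega)$, we have $\ell_t=\ell_0+r_tv+O(\omega)$ throughout, and the endpoint is $\ell_0+r^*v+O(\omega)$. The number of symbols is*
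$$(1+O(\omega))\int_0^{r^*}\frac{dr}{F(\ell_0+rv)}+O(1).$$

*Proof.* Suppose that $\|\ell_i-\ell_0-r_iv\|\le1$ for all $i<t$. Then $\zeta_i=O(\omega)$, and $\zeta_i\asymp F(\ell_0+rv)$ for $r\in[r_i,r_{i+1}]$. Hence $\sum_{i<t}\zeta_i^2=O(\omega)$. Summation by parts and (14) give
$$\sum_{i<t}\zeta_i(u(x_{i+1})-v)=O(\omega).$$
So $\ell_t-\ell_0-r_tv=O(\omega)$, which closes the induction. It follows that $\zeta_i=(1+O(\omega))F(\ell_0+rv)$ on $[r_i,r_{i+1}]$. Each step thus contributes $1+O(\omega)$ to $\int dr/F$. The last step overshoots $r^*$ by $O(\omega)$. ∎

We follow a polygonal path by applying Lemma 3 to each segment, with $\|v\|=\rho$. Suppose that the path has bounded length and a bounded number of segments, and starts at a large depth $\Lambda$. Then it takes $O(\Lambda)$ symbols. Its endpoint error and its contribution to $\sum\zeta_t^2$ are $O(1/\Lambda)$. It changes $R$ by
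$$\int\frac{d\ell}{F}-\frac{\beta\sigma}\rho\int\frac{\|d\ell\|}F+O(1).\tag{15}$$

**Lemma 4.** *For small $\beta$ there is a constant $C_1$ with the following property. Suppose that the depth $\Lambda$ is large, the two largest coordinates of $\ell$ differ by at most $1$, and $\|R\|>C_1\Lambda$. Then following some closed path of six segments and bounded length decreases $\|R\|$ by at least $c\Lambda$.*

*Proof.* Choose $k$ with $|R(k)|\ge\|R\|/\sqrt m$, and let $\chi$ be the sign of $R(k)$. Let $j\ne k$ index one of the two largest coordinates of $\ell$. Then $\Lambda':=e^{-\ell(j)}$ lies in $[\Lambda,em\Lambda]$.

First lower all coordinates except $j$ by a constant $b$. Then traverse the square with successive sides $\chi e_k,-e_j,-\chi e_k,e_j$. Finally retrace the first segment.

The first and last segments cancel in $\int d\ell/F$. On the square, $1/F=e^{-\ell(j)}(1+O(e^{-b}))$, with a constant depending only on $m$. Hence
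$$\int\frac{d\ell}F=-(e-1)\Lambda'\chi e_k+O(e^{-b}\Lambda).$$
Fix $b$ large, and then $\beta$ small; neither choice involves the prior. By (15), for large $\Lambda$ the change $\Delta R$ is within $\Lambda/(2\sqrt m)$ of $-(e-1)\Lambda'\chi e_k$. Therefore
$$\langle R,\Delta R\rangle\le-\frac{\|R\|\Lambda}{2\sqrt m},\qquad\|\Delta R\|\le C\Lambda.$$
Expanding $\|R+\Delta R\|^2$ proves the claim for large $C_1$. ∎

**The Rounds.** Put $B_j=2^{j+2}$ and $n_j=\lceil\exp(2^j)\rceil$. Set
$$\Lambda_j=2^{(\nu-1)j}\ \text{ in case (a)},\qquad\Lambda_j=\min(D(n_j),4^j)\ \text{ in case (b)}.$$
In both cases $\lambda_j=\log\Lambda_j$ is nondecreasing and $O(j)$, and
$$\sum_jB_j/\Lambda_j<\infty.\tag{16}$$
In case (b), this holds because $\sum_{n_{j-1}<n\le n_j}1/(nD(n))\ge c\,2^j/D(n_j)$.

Let $P(a,b)$ be the point whose $k$th coordinate is $-a$ if $\sigma(k)=-1$, and $-b$ if $\sigma(k)=1$.

Begin the sequence by repeating $x^*$ until $\zeta$ has a small value $\zeta^\circ$. Then move straight to $P(\lambda_{j_0},\lambda_{j_0})$, and from there to $P(\lambda_{j_0},\lambda_{j_0}+B_{j_0})$. For large $j_0$, the first direction is close to $-(1,\dots,1)/\sqrt m$, so Lemma 3 applies with $\omega=O(\zeta^\circ)$. On the second segment, $\omega=O(B_{j_0}/\Lambda_{j_0})$. This finite prefix changes $R$ only by a constant, so we restart $R$ at $0$.

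Each round $j\ge j_0$ has two parts.

*Passage.* Feed a $\beta\sigma$-stream with $r^*=B_j/\beta$. The nominal path leads from $P(\lambda_j,\lambda_j+B_j)$ to $P(\lambda_j+B_j,\lambda_j)$, and $\omega=O(1/\Lambda_j)$. The depth at its midpoint is of order $\Lambda_je^{B_j/2}$. So the passage takes at least $c\Lambda_je^{B_j/2}\ge n_{j+1}$ symbols. Throughout the passage, $R$ changes by only $O(1)$.

*Return.* Follow the path
$$P(\lambda_j+B_j,\lambda_j)\to P(\lambda_j,\lambda_j)\to P(\lambda_{j+1},\lambda_{j+1})\to P(\lambda_{j+1},\lambda_{j+1}+B_{j+1}).$$
Mark $O(B_j)$ waypoints on it, at most $1$ apart. Aim each move from the actual position to the next waypoint, so that errors do not accumulate. The depth stays between $c\Lambda_j$ and $C\Lambda_{j+1}$.

We insert further symbols to control $R$, differently in the two cases.

**Case (b).** After each move of a return, apply Lemma 4 until $\|R\|$ is at most $C_1$ times the current depth. At every waypoint the two largest coordinates are equal, because each sign occurs at least twice in $\sigma$. The lemma therefore applies within distance $1/4$ of a waypoint.

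One move changes the depth by a bounded factor, and changes $R$ by a bounded multiple of the depth. A complete passage does the same. So a bounded number of loops suffices after each move, and they displace $\ell$ by $O(1/\Lambda_j)$.

During return $j$ and passage $j+1$, we thus have $\|R_n\|=O(\Lambda_{j+1})$ and $n\ge n_{j+1}$. Hence $\|R_n\|=O(D(n))$.

**Case (a).** Use no loops. Return $j-1$ changes $R$ by $O(B_j\Lambda_j)$. At the midpoint of passage $j$, if $R\neq0$, insert $\lceil\|R\|/\rho\rceil$ symbols of a $(\beta\sigma-\rho R/\|R\|)$-stream. This brings $R$ back to $O(1)$.

At the midpoint, $\zeta=O(e^{-B_j/2}/\Lambda_j)$. By (14), the insertion displaces $\ell$ by $O(B_je^{-B_j/2})$ and adds $O(1/\Lambda_j)$ to $\sum\zeta_t^2$. Lemma 3 applies to the two halves of the passage separately.

During return $j$ and passage $j+1$, we have $n\ge n_{j+1}$ and
$$\|R_n\|=O(B_{j+1}\Lambda_{j+1})=O(2^{\nu j})=O((\log n)^\nu).$$

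**Completion of the Proof.** In both cases, for small $\zeta^\circ$ and large $j_0$, all position errors stay below $1/4$. Round $j$ contributes $O(B_j/\Lambda_j)$ to $\sum\zeta_t^2$. By (14), the total increase of $Q$ after the run of $x^*$ is at most
$$C\Big(\zeta^\circ+\sum_{j\ge j_0}B_j/\Lambda_j\Big).$$
By (16), this can be made less than $1$. So $Q$ never exceeds $Q^*$, and all the estimates remain valid. Throughout round $j$,
$$1-\mu_n(K)=Q_n\zeta_n/2=O(1/\Lambda_j).$$
Since $\Lambda_j\to\infty$, the BMM mean converges to the vertex $e_K\neq\theta$. ∎
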